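\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\def\E{\mathbb{E}}
\def\sE{\mathsf{E}}
\def\prob{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\sT{\mathsf{T}}
\def\TV{d_{\rm TV}}
\def\RP{{\rm RP}}
\def\NP{{\rm NP}}
\def\htheta{\hat\theta}
\def\hZ{\widehat{Z}}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Enc}{Enc}

\title{Finite-Sample Estimation from Sufficient Statistics\\ Is as Hard as Counting}
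\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanari showed that, under regularity conditions, an algorithm that inverts the moment map of a binary exponential family at every point and to any precision can approximate the partition function. We prove such a reduction for ordinary statistical estimators, which see the empirical mean of $n$ samples, have a fixed accuracy, and may fail with probability $1/4$. No condition on marginals or covariances is needed. For models of bounded width on $p$ variables, the reduction applies from $n=p^{2+o(1)}$ on. The exponent $2$ is optimal unless $\RP=\NP$: estimation from sufficient statistics can be tractable with $p^{2-\eps}$ samples and intractable with $p^{2+\eps}$. At a larger polynomial sample size, an $\ell_1$ error of $O(\log p)$ yields a fully polynomial approximation scheme. This accuracy is optimal under the randomized exponential time hypothesis.
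\end{abstract}

\section{Introduction}

Replacing a sample by a sufficient statistic loses no information, but it can make the information expensive to extract. We study this for the exponential family
\begin{equation}\label{eq:family}
p_\theta(x)=\frac{h(x)\,e^{\<\theta,x\>}}{Z(\theta)},\qquad x\in\{0,1\}^p,\quad\theta\in\reals^p,
\end{equation}
where $h>0$ is known and $Z(\theta)$ is the partition function. For independent samples $X_1,\dots,X_n\sim p_\theta$, the mean $T=n^{-1}\sum_{l}X_l$ is sufficient. Its expectation is the moment map $\tau_*(\theta)=\E_\theta X$.

Montanari \cite[Theorem 1]{Mon15} considers an algorithm that, for every $\tau\in(0,1)^p$ and $\xi>0$, finds $\tau_*^{-1}(\tau)$ to $\ell_2$ error $\xi$ in time polynomial in $1/\xi$ and the input length. He assumes that ({\sf C1}) $\tau_*(0)\in(\delta,1-\delta)^p$; ({\sf C2}) the covariance has inverse polynomial least eigenvalue whenever the mean is in $[\delta,1-\delta]^p$; and ({\sf C3}) the oscillation of $\log h$ is at most a polynomial $K(p)$. He concludes that $\log Z(0)$ can be computed in polynomial time to any error $\eps>4p\delta(K(p)+\log(4/\delta))$. Bresler, Gamarnik and Shah \cite{BGS14} independently proved a similar result for the hard-core model.

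These theorems concern the inversion of a map. A statistical estimator promises much less. It works at one sample size and with one accuracy, and it only has to be right on most values of $T$ that the model produces. We show that this weaker promise still suffices to approximate the partition function, without {\sf C1} or {\sf C2}. We also determine the exponent of the sample size, and the order of the accuracy, for which such a reduction can hold.

\subsection{Why a statistical guarantee is hard to use}

To use an estimator we must give it inputs that look like genuine sufficient statistics. Sampling from $p_\theta$ is not an option, since that is essentially the problem we want to solve. Even the covariance of $T$ is unknown.

We therefore put a narrow prior on the mean parameter. We show that, when $n$ is somewhat larger than $p^2$, the marginal law of $T$ is close in total variation to the prior itself, rounded to the grid. This law does not involve $h$ and is easy to sample.

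Below $p^2$ samples the obstacle is real. The low-order digits of $T$ can then reveal the solution of a hard problem, and an estimator can read them. Further samples wash these digits out. Thus, after reduction to sufficient statistics, \emph{more data can make estimation harder}.

\subsection{Some examples}\label{sec:some}

We say that $h$ has \emph{width} at most $B$ if $|\log h(x)-\log h(x')|\le B$ whenever $x$ and $x'$ differ in one coordinate. Every positive $h$ has finite width, and {\sf C3} says exactly that the width is polynomial.

\medskip\noindent{\bf Ising models.} If $h(x)=\exp\{\sum_{i<j}J_{ij}(-1)^{x_i+x_j}\}$ with $J$ symmetric, the width is at most $2\max_i\sum_j|J_{ij}|$. It is bounded when the degrees and couplings are bounded.

\medskip\noindent{\bf Periodic weights.} The weight $h(x)=\exp\{-\dist(\sum_ix_i,\ell\Z)\}$ has width at most one for every period $\ell$. For bounded $\theta$ and $\ell=o(p)$, the sum of the coordinates of $nT$ stays concentrated modulo $\ell$ until $n$ is of order $\ell^2$. This is the source of the threshold $p^2$.

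\subsection{Paper outline}

Section \ref{sec:main} states and proves the reduction. Section \ref{sec:examples} applies it to Ising models and constructs the examples that show optimality. Section \ref{sec:discussion} reviews earlier work. The appendices contain the two longer arguments.

\subsection{Notations}

We write $D(\delta)=[\delta,1-\delta]^p$, $\theta_*=\tau_*^{-1}$, and $\Sigma_\theta$ for the covariance of $p_\theta$. The norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\rd{\cdot}$ rounds each coordinate to the nearest integer. We set $\logit x=\log(x/(1-x))$, with inverse $\expit$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. Algorithms carry real numbers to polynomially many digits. A class of weights is \emph{explicit} if each $h$ has a description of length ${\rm poly}(p)$ from which $\log h(x)$ can be computed in polynomial time.

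\section{Computational hardness of finite-sample estimation}\label{sec:main}

\begin{definition}\label{def:est}
Let $\delta\in(0,1/8]$. An \emph{$(n,\delta,\Delta)$-estimator} for $h$ is a possibly randomized map $\htheta:\{0,1/n,\dots,1\}^p\to\reals^p$ such that the mean $T$ of $n$ samples satisfies
\[
\prob_\theta\big(\|\htheta(T)-\theta\|_1\le\Delta\big)\ge 3/4\qquad\text{whenever }\tau_*(\theta)\in D(\delta).
\]
\end{definition}

For a weight of width at most $B$, put
\[
\Lambda=B+\log(1/\delta),\qquad\gamma=\delta e^{-2B},\qquad\cE=\Delta+p\delta\Lambda .
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ such that the following holds. Let $h>0$ have width at most $B$, let $\delta\in(0,1/8]$, and let $n\ge3$ satisfy
\begin{equation}\label{eq:n}
n\ \ge\ C_0\,e^{4B}\delta^{-4}\,p^2(\log n)^5 .
\end{equation}
Suppose we are given $p,n,B,\delta,\Delta$, a vector $\theta\in\reals^p$, and oracles for $h$ and for an $(n,\delta,\Delta)$-estimator. Then a randomized algorithm computes, with probability at least $3/4$:
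\begin{enumerate}
\item[(a)] a number $\hZ$ with $|\log\hZ-\log Z(\theta)|\le C\cE$, in time polynomial in $p$, $1/\delta$, $\log n$ and $\|\theta\|_\infty$;
\item[(b)] for any $\eps\in(0,1)$, a number $\hZ$ with $|\log\hZ-\log Z(\theta)|\le\eps$, in time $e^{C\cE}$ times a polynomial in the same quantities and $1/\eps$.
\end{enumerate}
\end{theorem}

The first part of the next corollary contains \cite[Theorem 1]{Mon15}. Approximation schemes for $Z(\theta)$ are allowed time polynomial in $p$, $1/\eps$ and $\|\theta\|_\infty$.

\begin{corollary}\label{cor:main}
Consider an explicit class of weights.
\begin{enumerate}
\item[(i)] If {\sf C3} holds and the moment map can be inverted in the sense of \cite{Mon15}, then $Z(\theta)$ has a deterministic fully polynomial approximation scheme.
\item[(ii)] If the width is bounded, then $Z(\theta)$ has a fully polynomial randomized approximation scheme if and only if there is a polynomial-time $(p^7,1/p,O(\log p))$-estimator for all large $p$.
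\end{enumerate}
\end{corollary}

Theorem \ref{thm:main} is sharp both in the exponent of $p$ in \eqref{eq:n} and in its dependence on $\Delta$. Recall the randomized exponential time hypothesis (rETH; see \cite{IP01}): for some $c>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $B$ such that the following hold.
\begin{enumerate}
\item[(a)] Fix a rational $a\in(0,1/10)$ and let $n=\lfloor p^{2-8a}\rfloor$. There is an explicit class of width at most $B$ that has a polynomial-time $(n,\delta,O(p/\log p))$-estimator for every fixed $\delta$. Unless $\RP=\NP$, no randomized polynomial-time algorithm approximates $\log Z(0)$ within $p/2$ on this class.
\item[(b)] Assume rETH. Let $\Delta=\Delta(p)\le p$ be integers computable in time ${\rm poly}(p)$, with increments in $\{0,1\}$ and $\Delta/\log p\to\infty$. There is an explicit class of width at most $B$ that has a polynomial-time $(n,\delta,\Delta)$-estimator whenever $n\ge16p^2/\delta^2$. For some $c>0$, no randomized algorithm approximates $\log Z(0)$ within $c\Delta$ on this class in time $e^{c\Delta}{\rm poly}(p)$.
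\end{enumerate}
\end{theorem}

Apply Theorem \ref{thm:main}(a) to the class in Theorem \ref{thm:sharp}(a), with $\delta$ a small constant. Unless $\RP=\NP$, estimation to error $o(p)$ is then intractable for $n\ge p^2\log^6p$, although it is tractable for $n=\lfloor p^{2-8a}\rfloor$.

We now prove Theorem \ref{thm:main}, starting from some basic facts. For $\tau\in[0,1]^p$, let $F(\tau)$ be the maximum of ${\rm Ent}(\nu)+\E_\nu\log h(X)$ over laws $\nu$ on $\{0,1\}^p$ with mean $\tau$, where ${\rm Ent}$ is the Shannon entropy.

\begin{proposition}\label{prop:facts}
Let $h$ have width at most $B$.
\begin{enumerate}
\item[{\sf Fact 1.}] The map $\tau_*$ is a diffeomorphism onto $(0,1)^p$, with Jacobian $\Sigma_\theta$. The function $F$ is concave and continuous, and $\nabla F=-\theta_*$ on $(0,1)^p$.
\item[{\sf Fact 2.}] For a face $Q$ of $[0,1]^p$, let $Z_Q(\theta)$ be the sum of $h(x)e^{\<\theta,x\>}$ over its vertices. Then $\log Z_Q(\theta)=\max_{\tau\in Q}\{F(\tau)+\<\theta,\tau\>\}$.
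\item[{\sf Fact 3.}] We have $|\theta_{*,i}(\tau)-\logit\tau_i|\le B$. In particular, $\|\theta_*\|_\infty\le\Lambda$ on $D(\delta)$.
\item[{\sf Fact 4.}] If $\tau_*(\theta)\in D(\delta)$, then $\prob_\theta(X_i=1\mid X_{-i})\in[\gamma,1-\gamma]$ and $(\Sigma_\theta^{-1})_{ii}\le2/\gamma$.
\item[{\sf Fact 5.}] If $\Lambda=O(\log p)$ and $Z(\cdot)$ has a fully polynomial approximation scheme, then $\theta_*$ can be computed on $D(\delta)$ to inverse polynomial precision in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
{\sf Fact 1} is standard \cite[Chapter 3]{WJ08}. {\sf Fact 2} is the Gibbs variational principle, because a law with mean in $Q$ is supported in $Q$.

The conditional log-odds of $X_i$ given the other coordinates $X_{-i}$ lie in $[\theta_i-B,\theta_i+B]$. Averaging gives {\sf Fact 3}. They are therefore within $2B$ of $\logit\tau_i$, which gives the first part of {\sf Fact 4}. The quantity $1/(\Sigma_\theta^{-1})_{ii}$ is the residual variance in the linear regression of $X_i$ on $X_{-i}$. It is at least $\E\,{\rm Var}(X_i\mid X_{-i})\ge\gamma/2$.

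Finally, $\theta_*(\tau)$ minimizes $\log Z(\theta)-\<\theta,\tau\>$ over $[-\Lambda,\Lambda]^p$. On this box the Hessian has spectrum in $[p^{-O(1)},p]$, by {\sf Facts 3} and {\sf 4}. Projected gradient descent with finite differences gives {\sf Fact 5}.
\end{proof}

The main step is the following proposition, proved in Appendix \ref{app:sim}. Let $\alpha>0$ be a small absolute constant and put $\sigma=\alpha^{-1}\sqrt{p/n}$. For $\tau\in D(2\delta)$, let $\pi_\tau$ be the law of $\tau+\sigma u$, where the $u_i$ are independent standard normals conditioned on $|\sigma u_i|\le\delta$. This law is supported in $D(\delta)$.

\begin{proposition}\label{prop:sim}
For suitable $\alpha$ and $C_0$, condition \eqref{eq:n} implies the following for every $\tau\in D(2\delta)$. Let $t\sim\pi_\tau$ and, given $t$, let $T$ be the mean of $n$ samples from $p_{\theta_*(t)}$. Then:
\begin{enumerate}
\item[(i)] $\|\theta_*(t)-\theta_*(\tau)\|_1\le p\delta$ with probability at least $0.99$;
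\item[(ii)] the marginal laws of $nT$ and $\rd{nt}$ are within total variation distance $0.03$.
\end{enumerate}
\end{proposition}

We also need a version of the optimize-and-integrate argument of \cite{Mon15} that uses no smoothness.

\begin{proposition}\label{prop:oracle}
Suppose an oracle returns $\theta_*(\tau)$ to $\ell_1$ error $\Delta'$ for every $\tau\in D(2\delta)$. Given $h(0)$, a face $Q$ and a vector $\theta$, one can deterministically compute $\log Z_Q(\theta)$ within $2\Delta'+Cp\delta\Lambda$, in time polynomial in $p$, $B$, $1/\delta$ and $\|\theta\|_\infty$.
\end{proposition}

\begin{proof}
For $\tau\in[0,1]^p$ let $\tilde\tau_i=2\delta+(1-4\delta)\tau_i$, and put $\Phi(\tau)=F(\tilde\tau)+\<\theta,\tau\>$. Each coordinate of $\tilde\tau-\tau$ is at most $2\delta$ in absolute value. Integrating the bound in {\sf Fact 3} gives $|F(\tilde\tau)-F(\tau)|\le3p\delta\Lambda$. Hence $\max_Q\Phi$ is within $3p\delta\Lambda$ of $\log Z_Q(\theta)$, and $\Phi(0)$ is within $3p\delta\Lambda$ of $\log h(0)$.

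Clip the oracle's answers to $[-\Lambda,\Lambda]^p$. We obtain vectors $g(\tau)$ with $\|g-\nabla\Phi\|_1\le\Delta'$ and $\|g\|_\infty\le G:=\Lambda+\|\theta\|_\infty$. Run $N=\lceil G/\delta\rceil^2$ steps of projected gradient ascent on $Q$, with directions $g$ and step size $1/(G\sqrt N)$. Telescoping $\|\tau^k-\tau\|^2$ gives
\[
\frac1N\sum_{k=1}^N\<g(\tau^k),\tau-\tau^k\>\le\frac{pG}{\sqrt N}\le p\delta\qquad(\tau\in Q).
\]
By concavity, the average $\bar\tau$ of the iterates satisfies $\Phi(\bar\tau)\ge\max_Q\Phi-p\delta-\Delta'$.

It remains to evaluate $\Phi(\bar\tau)-\Phi(0)=\int_0^1\<\nabla\Phi(s\bar\tau),\bar\tau\>\,ds$. The integrand is monotone and bounded by $pG$. A Riemann sum with $N$ points, computed with $g$, has error at most $2pG/N+\Delta'\le2p\delta+\Delta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\tau\in D(2\delta)$. For the statistic $T$ of Proposition \ref{prop:sim}, the vector $\htheta(T)$ is within $\ell_1$ distance $\Delta+p\delta$ of $\theta_*(\tau)$ with probability at least $0.74$. This event depends only on the estimator's input and coins. So if we draw $t\sim\pi_\tau$ and call $\htheta(\rd{nt}/n)$, it has probability at least $0.7$, allowing for finite precision.

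Repeat this $O(\log(1/\beta))$ times. Return an answer around which the smallest $\ell_1$ ball containing a strict majority of the answers has least radius. With probability $1-\beta$, a strict majority are within $\Delta+p\delta$ of $\theta_*(\tau)$. The least radius is then at most $2(\Delta+p\delta)$. Since two majorities intersect, the error is at most $\Delta'=3(\Delta+p\delta)$.

Proposition \ref{prop:oracle} now approximates $Z_Q(\theta)$ within a factor $M=e^{C\cE}$, for any face $Q$, with exponentially small failure probability. This proves (a).

For (b) we use the tree walk of Sinclair and Jerrum \cite{SJ89}. The prefixes $y\in\{0,1\}^j$, $0\le j\le p$, form a binary tree, and each determines a face with partition function $Z_y$. Give the edge from $y$ to its parent a conductance $c_y$, equal to our approximation of $Z_y$. At leaves use the exact value. Conductances are computed when first needed and then stored. By a union bound we may assume that $M^{-1}\le c_y/Z_y\le M$ for all $y$.

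Let $c_*\le MZ(\theta)$ be the total conductance at the root. Let $V$ be the number of visits to leaves during one excursion of the random walk from the root. The standard formulas for walks on networks \cite{LP17} give
\[
\E V=\frac{Z(\theta)}{c_*}\ge\frac1M,\qquad
\E[\text{time from $y$ to its parent}]=1+\frac{2}{c_y}\sum_{y'\text{ below }y}c_{y'}\le2pM^2 .
\]
So the root is reached from every vertex in expected time at most $2p^2M^2$. By the Markov property, the length of an excursion has second moment $O(p^4M^4)$, and hence so does $V$. By Chebyshev's inequality, the average of $c_*V$ over $O(p^4M^6/\eps^2)$ excursions has the required accuracy with probability $0.9$. We abort if the walk runs for more than $100$ times the bound on its expected length.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For (i), use Proposition \ref{prop:oracle} with $B=K(p)$. Take $\xi=\eps/(4\sqrt p)$, and take $\delta$ inverse polynomial with $Cp\delta\Lambda\le\eps/2$.

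In (ii), condition \eqref{eq:n} holds for large $p$ and $\cE=O(\log p)$, so Theorem \ref{thm:main}(b) gives one direction. For the other, clip $T$ to $D(1/p)$ and apply $\theta_*$, using {\sf Fact 5}. By {\sf Fact 4}, the entries of $\nabla\theta_*$ are $O(p)$ on this box. The $\ell_1$ error is thus $O(p^2)\|T-\tau_*(\theta)\|_1$, whose expectation is $O(p^3/\sqrt n)=o(1)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Intractability of estimation in Ising models}

For a $k$-regular graph on $p$ vertices, let $h(x)=\exp\{2\beta\sum_{(i,j)\in E}\mathbb{I}(x_i\ne x_j)\}$. This is the antiferromagnetic Ising model, and its width is at most $2\beta k$. Fix $k\ge3$ and $\beta>{\rm atanh}(1/(k-1))$. Sly and Sun \cite[Theorem 2 and the discussion after it]{SS12} proved that there is $\eps_0>0$ such that, unless $\RP=\NP$, no randomized polynomial-time algorithm approximates $\log Z(0)$ within $\eps_0p$.

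\begin{corollary}\label{cor:ising}
Assume $\RP\ne\NP$, and let $n=n(p)$ be computable in time ${\rm poly}(p)$. There are $c,\theta_{\max}>0$, depending only on $k$ and $\beta$, such that no polynomial-time estimator $\htheta(T)$ meets either of the following guarantees with probability $3/4$, for all $k$-regular graphs and all $\|\theta\|_\infty\le\theta_{\max}$:
\begin{enumerate}
\item[(i)] $\|\htheta-\theta\|_1\le cp$, when $n\ge p^2\log^6p$;
\item[(ii)] $\|\htheta-\theta\|_\infty\le c$, when $p^a\le n\le p^{1/a}$ for some fixed $a>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose constants $\delta$ and $c$ with $C(c+\delta\Lambda)\le\eps_0$, and put $\theta_{\max}=\Lambda$. Then (i) follows from {\sf Fact 3} and Theorem \ref{thm:main}(a).

For (ii), take a graph on $q$ vertices and add disjoint copies of the complete graph $K_{k+1}$ until $p\ge q^{3/a}$. Set the fields on these copies to zero and simulate their samples directly. This gives an $(n,\delta,cq)$-estimator for the original graph with $n\ge q^3$, and Theorem \ref{thm:main}(a) applies again.
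\end{proof}

With the full data, $O(\log p)$ samples and linear time suffice for both guarantees \cite[Section 3.2]{Mon15}.

\subsection{Tractable estimation at lower accuracy}\label{sec:accuracy}

Both parts of Theorem \ref{thm:sharp} hide a heavy region around an encoded satisfying assignment. We use asymptotically good codes \cite{Jus72}: there is a rational $\rho>0$ such that, for $N\le\rho q$, some map $\Enc:\{0,1\}^N\to\{0,1\}^q$ can be computed, and uniquely decoded from $\rho q$ errors, in polynomial time. For a 3-CNF formula $\Gamma$ on $N$ variables, define
\[
\phi(y)=\max_{w\text{ satisfies }\Gamma}\big(\rho q-\|y-\Enc(w)\|_1\big)_+,\qquad y\in\{0,1\}^q,
\]
with $\phi=0$ if $\Gamma$ is unsatisfiable. This function is $1$-Lipschitz. It is computed in polynomial time by decoding $y$ and testing the result. Put $B_0=2/\rho$ and $B=B_0+1$. The classes below are defined for all sufficiently large $p$.

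\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $q=\lfloor(\Delta-1)/B_0\rfloor$ and $h(x)=\exp\{B_0\phi(x_1,\dots,x_q)\}$. Estimate $\theta_i$ by $\logit T_i$, after clipping $T_i$ to $[\delta,1-\delta]$. Write $\tau=\tau_*(\theta)$. By {\sf Fact 3}, $|\theta_i-\logit\tau_i|\le B_0$ for $i\le q$, and this difference vanishes for $i>q$. Also $\E\sum_i|\htheta_i-\logit\tau_i|\le p/(\delta\sqrt n)\le1/4$. So the error is at most $B_0q+1\le\Delta$ with probability $3/4$.

If $\Gamma$ is unsatisfiable, then $\log Z(0)=p\log2$. Otherwise $\log Z(0)\ge(p-q)\log2+2q$. An approximation within $q/2$ therefore decides satisfiability. For the least $p$ with $\rho q\ge N$ we have $\Delta=O(N)$ and $p=2^{o(N)}$. For small $c$, an algorithm as in the statement would contradict rETH.
\end{proof}

\subsection{Tractable estimation from fewer samples}\label{sec:fewer}

We now define the class for Theorem \ref{thm:sharp}(a). The idea is to attach periodic weights whose phases spell out the satisfying assignment. Put
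\[
N=\lfloor p^{a/3}\rfloor,\qquad b=\lfloor p^{1-2a}\rfloor,\qquad\ell_0=\lfloor p^{1-3a}\rfloor,\qquad
\cL=\Big\{\ell_0+j\Big\lfloor\frac{\ell_0^2}{10n}\Big\rfloor:\ 0\le j\le\log^2p\Big\}.
\]
For each triple $\iota=(i,j,\ell)$ with $1\le i<j\le N$ and $\ell\in\cL$, reserve a block $z^\iota$ of $b$ variables. The number of blocks is $M\le p^a$. The remaining $q=p-Mb\ge p-p^{1-a}$ variables form a vector $y$. Writing $|z|=\sum_iz_i$, define
\[
g_{\ell,s}(z)=\exp\{-\dist(|z|-s,\ell\Z)\},\qquad s\in\{0,1,2,3\}.
\]

The class is indexed by the 3-CNF formulas $\Gamma$ on $N$ variables with at most one satisfying assignment $w$. Let $\phi$ be as above, let $\chi(y)=\min\{\phi(y)/(3M),1\}$, and set
\begin{equation}\label{eq:h}
\log h(y,z)=B_0\phi(y)+\sum_{\iota=(i,j,\ell)}\Big[(1-\chi(y))\log g_{\ell,0}(z^\iota)+\chi(y)\log g_{\ell,\,2w_i+w_j}(z^\iota)\Big].
\end{equation}
The assignment $w$ is needed only when $\phi(y)>0$, and then it is obtained by decoding $y$. So the class is explicit. Since $|\log g_{\ell,s}-\log g_{\ell,0}|\le3$, the width is at most $B_0+1$.

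If $\Gamma$ is unsatisfiable, then $\log Z(0)\le p\log2$. Otherwise $\log Z(0)\ge2q-o(p)=2p-o(p)$. An approximation within $p/2$ distinguishes the two cases. Valiant and Vazirani \cite{VV86} showed that distinguishing formulas with no solution from those with exactly one, in randomized polynomial time, implies $\RP=\NP$. This proves the hardness claim of Theorem \ref{thm:sharp}(a).

The estimator is constructed in Appendix \ref{app:decode}. If few samples have $\phi(y)>0$, it can ignore the hidden region. If many do, it recovers $w$ from the block totals modulo the periods.

\section{Discussion and related literature}\label{sec:discussion}

The closest earlier results are \cite{Mon15} and \cite{BGS14}. Singh and Vishnoi \cite{SV14} proved an equivalence between counting and solving maximum entropy programs, and Roughgarden and Kearns \cite{RK13} related several computational problems about marginals. These works assume oracles that are correct at every admissible input. Propositions \ref{prop:facts} and \ref{prop:oracle} follow their use of convex duality. Unlike us, \cite{BGS14,SV14} allow hard constraints. On the positive side, Jayakumar et al.\ \cite{JSV26} learn Ising models efficiently from moments of higher order than the sufficient ones.

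To our knowledge, the passage from statistical estimators to worst-case oracles and the threshold at $p^2$ samples are new. Several tools are borrowed. The amplification in Theorem \ref{thm:main}(b) is due to Sinclair and Jerrum \cite{SJ89}, and the majority rule to Nemirovski and Yudin \cite{NY83}. Appendix \ref{app:sim} uses Lindeberg's method and the averaging of scores behind Stam's inequality \cite{Sta59}. Discrete normal approximation in total variation was developed by Barbour, Luczak and Xia \cite{BLX18}. Their bounds involve higher powers of the dimension and the spectrum of the covariance, so we prove the estimate we need. The scaling $n\gg p^2$ also appears in the asymptotics of likelihoods and posteriors \cite{Por88,Kat23}. Our comparison of two Gaussian kernels resembles the analysis of the Dikin walk \cite{KN12}.

We have not optimized the dependence of \eqref{eq:n} on $B$ and $\delta$. The weights in Theorem \ref{thm:sharp} are not pairwise, and for Ising models of bounded degree the reduction may hold with fewer samples. We also leave open whether Corollary \ref{cor:ising}(ii) extends to $n$ of order $\log p$.

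\appendix

\section{Simulating the sufficient statistic}\label{app:sim}

\subsection{A moment bound}

\begin{lemma}\label{lem:mom}
Let $U$ be a centered random vector in $[-1,1]^p$ with covariance $\Sigma\succ0$. Suppose that $0\preceq J\preceq\lambda\Sigma^{-1}$ and $\sum_i\sqrt{J_{ii}}\le R$, and put $Y=J^{1/2}U$. Then
\[
\|Y\|\le R,\qquad\E\|Y\|^4\le\lambda R^2,\qquad\|\E Y^{\otimes j}\|\le\lambda R^{j-2}\quad(j\ge3).
\]
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. Since $J\Sigma J\preceq\lambda J$, we have $\sum_i\|(JU)_i\|_{L^2}\le\sqrt\lambda R$. The second bound follows from $\|Y\|^2\le\sum_i|(JU)_i|$.

Since $\E YY^\sT\preceq\lambda I$, every scalar random variable $\psi$ satisfies $\|\E\psi Y\|^2\le\lambda\E\psi^2$. Applying this to each entry of $\psi Y^{\otimes(j-3)}$ and summing gives $\|\E\psi Y^{\otimes(j-2)}\|\le\sqrt\lambda R^{j-3}\|\psi\|_{L^2}$. Let $U',Y'$ be an independent copy of $U,Y$. In $\<Y,Y'\>^j$, write one factor as $\sum_iU_i(JU')_i$ and another as $\sum_lU'_l(JU)_l$. Then
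\begin{align*}
\|\E Y^{\otimes j}\|^2=\E\<Y,Y'\>^j&=\sum_{i,l}\Big\<\E\big[U_i(JU)_lY^{\otimes(j-2)}\big],\ \E\big[U_l(JU)_iY^{\otimes(j-2)}\big]\Big\>\\
&\le\lambda R^{2(j-3)}\Big(\sum_i\|(JU)_i\|_{L^2}\Big)^2\le\lambda^2R^{2(j-2)}.\qedhere
\end{align*}
\end{proof}

\subsection{Gaussian approximation at a fixed parameter}

\begin{lemma}\label{lem:clt}
Let $\tau=\tau_*(\theta)\in D(\delta)$, $\Sigma=\Sigma_\theta$ and $n\ge3$. Let $S_n$ be the sum of $n$ samples from $p_\theta$, and let $G\sim{\sf N}(n\tau,n\Sigma)$. Then
\[
\TV(S_n,\rd G)\le Cp(\log n)^{5/2}/\sqrt{\gamma n}.
\]
\end{lemma}

\begin{proof}
Put $r=\lceil\log_2n\rceil+3$ and $\eta_0=5p\sqrt{r/(\gamma n)}$. We may assume $\eta_0\le1$, since otherwise the bound is trivial. Call $\varrho$ a \emph{score} for $W$ if $\E\nabla f(W)=\E[\varrho f(W)]$ for all smooth bounded $f$ with bounded derivatives. A score has mean zero.

\medskip\noindent{\bf One coordinate.} Fix $i$, and condition on all other coordinates of $m$ samples. By {\sf Fact 4}, the $i$-th coordinates are independent, and each can be generated as a fair bit with probability $2\gamma$. So the conditional law $\mu$ of their sum is a mixture of translates of ${\rm Bin}(j,1/2)$, with $j\sim{\rm Bin}(m,2\gamma)$. The functional
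\[
\mathcal I(\mu)=\sum_k\frac{(\mu(k)-\mu(k-1))^2}{\mu(k)+\mu(k-1)}
\]
is convex, and it equals $2/(j+1)$ at ${\rm Bin}(j,1/2)$. Hence $\mathcal I(\mu)\le1/(\gamma m)$. By Cauchy--Schwarz and the triangle inequality,
\begin{equation}\label{eq:shift}
\TV(S_m,S_m+v)\le\|v\|_1/\sqrt{\gamma m}\qquad(v\in\Z^p).
\end{equation}

Let $V$ have independent coordinates, each the sum of a uniform variable on $[0,1]$ and an independent variable of density $\beta(x)=e^{-|x|}/2$. The conditional density $\nu$ of $(S_m+V)_i$ satisfies
\[
\nu'(x)=\sum_k(\mu(k)-\mu(k-1))\beta(x-k),\qquad\nu(x)\ge\frac1{2e}\sum_k(\mu(k)+\mu(k-1))\beta(x-k).
\]
By Cauchy--Schwarz, $\int\nu'^2/\nu\le2e\,\mathcal I(\mu)$. Taking $\varrho_i=-(\nu'/\nu)((S_m+V)_i)$ for each $i$ gives a score for $S_m+V$ with $\E\varrho_i^2\le6/(\gamma m)$.

\medskip\noindent{\bf Derivative bounds.} Let $U_l=X_l-\tau$. Take $G_0,\dots,G_n\sim{\sf N}(0,\Sigma)$ and copies $V^1,\dots,V^r$ of $V$, all independent. Put $W=G_0+V^1+\dots+V^r$ and, for $1\le k\le n$,
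\[
W_k=W+G_1+\dots+G_{k-1}+U_{k+1}+\dots+U_n .
\]
We claim that, in law, $W_k$ is the sum of an independent remainder and $r$ i.i.d.\ blocks, each having a score whose covariance $J$ satisfies
\begin{equation}\label{eq:J}
J\preceq(r/k)\Sigma^{-1},\qquad\textstyle\sum_i\sqrt{J_{ii}}\le\eta_0 .
\end{equation}
Each block receives a ${\sf N}(0,k\Sigma/r)$ summand, which has a score $\varrho'$ of covariance $J_2=(r/k)\Sigma^{-1}$. For $k>n/2$ this suffices, by {\sf Fact 4}.

For $k\le n/2$, each block also receives one $V^j$ and $m=\lfloor n/(2r)\rfloor\ge n/(4r)$ of the $U_l$. This part has a score $\varrho$ whose covariance $J_1$ has diagonal at most $24r/(\gamma n)$. For any matrix $A$, the vector $A\varrho+(I-A)\varrho'$ is a score for the block, with covariance $AJ_1A^\sT+(I-A)J_2(I-A)^\sT$. Completing the square shows that this is least in the semidefinite order at $A=J_2(J_1+J_2)^{-1}$. The resulting $J$ is below both $J_1$ and $J_2$, which proves \eqref{eq:J}.

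Fix a smooth compactly supported $f$ with $|f|\le1$, and let $f_k(x)=\E f(W_k+x)$. Integrate by parts once in each of $j\le r$ blocks. Since their scores are independent, every tensor $A$ of order $j$ satisfies
\begin{equation}\label{eq:der}
|\<A,\nabla^jf_k(x)\>|\le\E|\<A,\varrho^1\otimes\dots\otimes\varrho^j\>|\le\|(J^{1/2})^{\otimes j}A\| .
\end{equation}

\medskip\noindent{\bf Replacement.} Put $\lambda=r/k$ and $P_k=f_k(0)+\frac12\<\Sigma,\nabla^2f_k(0)\>$. Taylor's formula with remainder of order $r$, together with \eqref{eq:der} and Lemma \ref{lem:mom}, gives
\[
|\E f_k(U_k)-P_k|\le\sum_{j=3}^{r-1}\frac{\lambda\eta_0^{j-2}}{j!}+\frac{\eta_0^r}{r!}\le\lambda\eta_0+\frac{\eta_0}{n}.
\]
Expanding $s\mapsto\E f_k(\sqrt sG_k)$ by the heat equation gives
\[
|\E f_k(G_k)-P_k|\le\sup_x|\<\Sigma\otimes\Sigma,\nabla^4f_k(x)\>|\le\tr(J\Sigma J\Sigma)\le\lambda\eta_0^2 .
\]
The differences $\E f_k(U_k)-\E f_k(G_k)$ telescope over $k$. Hence $\TV(S_n+W,G+W)\le C\eta_0r\log n$.

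It remains to remove $W$, which satisfies $\E\|W\|_1\le Cpr$. Since $\rd{S_n+W}=S_n+\rd W$, inequality \eqref{eq:shift} gives $\TV(S_n,\rd{S_n+W})\le Cpr/\sqrt{\gamma n}$. By {\sf Fact 4}, also $\TV(G,G+W)\le\E\|(n\Sigma)^{-1/2}W\|\le Cpr/\sqrt{\gamma n}$. Rounding does not increase total variation, so the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sim}}

Put $R=p\sqrt{2/\gamma}$ and $\eta=R/\sqrt n$. We choose $\alpha$ small and then $C_0$ large. The constants $C$ below depend on neither. Condition \eqref{eq:n} reads $n\ge C_0p^2(\log n)^5/(\gamma\delta)^2$, so we may take $\eta/\alpha$ and $\sigma\sqrt p/\delta$ as small as we wish. Write $t=\tau+\sigma u$ and $\pi=\pi_\tau$.

\medskip\noindent{\bf Part (i).} Let $\cD=\<t-\tau,\theta_*(t)-\theta_*(\tau)\>$. This is the symmetrized Kullback--Leibler divergence between $p_{\theta_*(t)}$ and $p_{\theta_*(\tau)}$. Let $t^{(i)}$ be $t$ with its $i$-th coordinate reset to $\tau_i$. Since $u_i$ is centered and independent of $t^{(i)}$, {\sf Fact 4} gives
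\[
\E\cD=\sum_i\E\big[\sigma u_i\big(\theta_{*,i}(t)-\theta_{*,i}(t^{(i)})\big)\big]\le2p\sigma^2/\gamma=\eta^2/\alpha^2 .
\]
We have $\theta_*(t)-\theta_*(\tau)=A(t-\tau)$, where $A$ is the average of the inverse covariance along the segment from $\tau$ to $t$. By Cauchy--Schwarz, the $i$-th coordinate is at most $\sqrt{A_{ii}\cD}$ in absolute value. So the $\ell_1$ norm is at most $R\sqrt{\cD}$. With probability $0.99$ this is at most $10R\eta/\alpha=20p^2/(\alpha\gamma\sqrt n)\le p\delta$.

\medskip\noindent{\bf Part (ii).} Write $\Sigma=\Sigma_{\theta_*(t)}$. Consider two laws for a pair $(t,\theta)$:
\begin{align*}
P:&\quad\tau_*(\theta)\sim\pi,\quad t\mid\theta\sim{\sf N}(\tau_*(\theta),\Sigma_\theta/n);\\
Q:&\quad t\sim\pi,\quad\theta=\theta_*(t)+\Sigma^{-1/2}v,\quad v\sim{\sf N}(0,I/n)\text{ independent of }t.
\end{align*}
By Lemma \ref{lem:clt}, the law of $nT$ is within $0.01$ of the law of $\rd{nt}$ under $P$. It therefore suffices to prove $\TV(P,Q)\le0.02$. We show that the ratio of the density of $P$ to that of $Q$ is at least $0.99$ with $Q$-probability $0.99$.

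Let $\sE$ denote expectation over $X\sim p_{\theta_*(t)}$ with $(t,v)$ fixed. Put
\[
Y=\Sigma^{-1/2}(X-t),\qquad\xi=\<v,Y\>,\qquad\kappa=(\sE\xi^4)^{1/2},\qquad H_1=\sE[\xi YY^\sT].
\]
Let $m$ and $I+H$ be the mean and covariance of $Y$ under $p_\theta$. The change of variables from $\tau_*(\theta)$ to $\theta$ has Jacobian $\det\Sigma_\theta$, so the logarithm of the density ratio is
\begin{equation}\label{eq:ratio}
\log\frac{\pi(t+\Sigma^{1/2}m)}{\pi(t)}+\frac12\log\det(I+H)-\frac n2\Big(\<m,(I+H)^{-1}m\>-\|v\|^2\Big).
\end{equation}

We first define the good event. The entropy inequality and Jensen's inequality give
\[
\frac{\E\<u,\Sigma u\>}{4p}\le\E\,\sE\frac{\<u,X\>^2}{4p}\le\E\cD+\log\max_{x\in\{0,1\}^p}\E\,e^{\<u,x\>^2/(4p)}\le C.
\]
Here we used that the density of $u$ is at most twice the standard Gaussian density. Lemma \ref{lem:mom} with $J=\Sigma^{-1}$ gives $\sE\|Y\|^4\le R^2$ and $\|\sE Y^{\otimes3}\|\le R$. Averaging over $v$, we obtain
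\begin{gather*}
\E\|\Sigma^{-1/2}v\|_1\le\eta,\qquad\E\kappa^2\le3\eta^2/n,\qquad\E\|H_1\|^2\le\eta^2,\\
\E(\tr H_1)^2=\tfrac1n\E\big\|\sE[\|Y\|^2Y]\big\|^2\le\eta^2,\qquad\E\|\Sigma^{1/2}v\|^2+\E\<u,\Sigma^{1/2}v\>^2\le Cp/n.
\end{gather*}
Note that $|\xi|\le\|\Sigma^{-1/2}v\|_1$. By Markov's inequality, with $Q$-probability $0.99$,
\begin{gather*}
\max_X|\xi|+\sqrt n\,\kappa+\|H_1\|+|\tr H_1|\le C\eta,\\
\|u\|^2+\<u,\Sigma u\>\le Cp,\qquad\|\Sigma^{1/2}v\|+|\<u,\Sigma^{1/2}v\>|\le C\sqrt{p/n}.
\end{gather*}
We bound the three terms of \eqref{eq:ratio} on this event.

We have $\sE\xi=0$ and $\|v\|^2=\sE\xi^2\le\kappa$. So the likelihood ratio $L=p_\theta/p_{\theta_*(t)}=e^\xi/\sE e^\xi$ equals $1+\xi+\zeta$, with $\sE\zeta^2\le C\kappa^2$. Since $Y$ is isotropic, it follows that
\[
\|m-v\|=\|\sE\zeta Y\|\le C\kappa,\qquad\|m\|^2\le C\kappa,\qquad H=H_1+\sE[\zeta YY^\sT]-mm^\sT .
\]

For the first term, put $z=\Sigma^{1/2}m$. Since $\Sigma\preceq pI$, the bounds above give $\|z\|+|\<u,z\>|\le C\sqrt{p/n}=C\alpha\sigma$. Also $\|\sigma u+z\|\le C\sigma\sqrt p<\delta$, so $t+z$ is in the support of $\pi$. The first term equals $-\<u,z\>/\sigma-\|z\|^2/(2\sigma^2)=O(\alpha)$.

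For the second term, the nuclear norm of $H-H_1$ is at most $\sE[|\zeta|\,\|Y\|^2]+\|m\|^2\le C\kappa R\le C\eta^2$. Hence $\|H\|+|\tr H|\le C\eta$, and $\log\det(I+H)=O(\eta)$.

For the third term, let $d=m-(I+H)v$. Since $Hv=\sE[(L-1)\xi Y]-\<m,v\>m$, we have $\|d\|\le C\kappa$. Expanding $L$ one order further gives
\begin{align*}
\<v,m\>&=\sE L\xi=\|v\|^2+\tfrac12\sE\xi^3+O(\kappa^2),\\
\<v,(I+H)v\>&=\sE L\xi^2-\<v,m\>^2=\|v\|^2+\sE\xi^3+O(\kappa^2).
\end{align*}
The cubic terms cancel in
\[
\<m,(I+H)^{-1}m\>=2\<v,m\>-\<v,(I+H)v\>+\<d,(I+H)^{-1}d\>=\|v\|^2+O(\kappa^2).
\]
So the third term is $O(n\kappa^2)=O(\eta^2)$. Altogether \eqref{eq:ratio} is $O(\alpha+\eta)$, which completes the proof.\qed

\section{Finishing the proof of Theorem \ref{thm:sharp}}\label{app:decode}

We construct the estimator for the class \eqref{eq:h}, in the notation of Section \ref{sec:fewer}. Constants may now depend on $a$ and $\delta$. By {\sf Fact 3}, $\|\theta\|_\infty\le\Lambda=O(1)$. A probability is \emph{negligible} if it decays faster than every power of $p$. Put $\omega=(\log p)^3/\sqrt n$. Every $\ell\in\cL$ satisfies $\ell\sim p^{1-3a}$, and therefore
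\[
n\omega=o(\ell),\qquad(\log p)^6/\ell=o(\omega),\qquad\ell/b+\omega=o(1/\log p),\qquad\ell^2/b\ge\sqrt p .
\]

Call $\ell\in\cL$ \emph{suitable} for $k$ if the fractional part of $k/\ell$ lies in $[1/8,1/4]$. The numbers $0,k,2k,3k$ are then at least $\ell/8$ apart modulo $\ell$. Every $k\in[n/\log p,n]$ has a suitable period. Indeed, as $\ell$ runs through $\cL$, the ratio $k/\ell$ makes $\lfloor\log^2p\rfloor$ downward steps, each of size between $1/(20\log p)$ and $1/10$.

\subsection{Reading one block}

Let $\nu_{\vartheta,s}$ be the law on $\{0,1\}^b$ proportional to $g_{\ell,s}(z)e^{\<\vartheta,z\>}$.

\begin{lemma}\label{lem:block}
There is a polynomial-time algorithm that maps $(k,\ell,S)$ to a list of at most three symbols in $\{0,1,2,3\}$, with the following property. Let $n/\log p\le k\le n$, let $\ell$ be suitable for $k$, and let $\|\vartheta\|_\infty\le\Lambda$. Suppose that $S$ is the sum of $n$ independent vectors, $k$ with law $\nu_{\vartheta,s}$ and the rest with law $\nu_{\vartheta,0}$. Then the list contains $s$, except with negligible probability.
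\end{lemma}

\begin{proof}
{\bf One sample.} Define $\lambda(j)=\lambda_\vartheta(j)$ by $\sum_i\expit(\vartheta_i-\lambda(j))=j$, and put $f_i(j)=\expit(\vartheta_i-\lambda(j))$. The function $\lambda$ vanishes at $\mu=\sum_i\expit\vartheta_i$. All arguments of $\lambda$ below are within $O(\ell)$ of $\mu$. In this range $-\lambda'\asymp1/b$, so $\lambda=O(\ell/b)$ and $f_i$ is $O(1/b)$-Lipschitz.

A sum of independent Bernoulli variables has a log-concave law, and each of its modes is within one of its mean \cite{Dar64}. Let $e_j=\sum_{|z|=j}e^{\<\vartheta,z\>}$. Subtracting $\log(e_{j+1}/e_j)$ from all fields makes $j$ a mode of $|z|$ under the product law. Therefore
\begin{equation}\label{eq:slope}
\log(e_{j+1}/e_j)=\lambda(j)+O(1/b).
\end{equation}
The same argument, with the same $\lambda$, applies to the sums $e^{(i)}_j$ with coordinate $i$ removed. The odds of $z_i=1$ given $|z|=j$ are $e^{\vartheta_i}e^{(i)}_{j-1}/e^{(i)}_j$, so
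\begin{equation}\label{eq:marg}
\prob(z_i=1\mid|z|=j)=f_i(j)+O(1/b).
\end{equation}

Let $J\in\ell\Z$ satisfy $J\le\mu<J+\ell$. Under $\nu_{\vartheta,s}$, the value $|z|=j$ has weight $e_j\exp\{-\dist(j-s,\ell\Z)\}$. For $j-s\in[J-\ell/2,J+3\ell/2]$ the slopes \eqref{eq:slope} are $o(1)$, so the weights decay geometrically away from $J+s$ and $J+\ell+s$. Outside this interval, \eqref{eq:slope} and log-concavity give $e_j\le e^{-c\ell^2/b}\max(e_{J+s},e_{J+\ell+s})$. So, except with negligible probability, $|z|-s$ lies in one of the two \emph{windows} of radius $\log^2p$ around $J$ and $J+\ell$.

By \eqref{eq:slope}, the log-odds of the upper window against the lower are $I+O(1)$, where $I=\int_J^{J+\ell}\lambda(j)\,dj$. Given the window around $j$, the displacement $u=|z|-s-j$ has weights $\exp\{-|u|+\lambda(j)u+O(b^{-1}\log^4p)\}$. Its mean is therefore $m(\lambda(j))+O(\omega)$, where $m(\lambda)$ is the mean of the law on $\Z$ proportional to $e^{-|u|+\lambda u}$. The function $m$ is smooth near zero, and $m(0)=0$.

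\medskip\noindent{\bf The sum.} Let $n_+$ be the number of samples in the upper window. Condition on the windows and apply Hoeffding's inequality. Except with negligible probability,
\begin{equation}\label{eq:total}
|S|=nJ+\ell n_++ks+(n-n_+)\,m(\lambda(J))+n_+\,m(\lambda(J+\ell))+O(n\omega).
\end{equation}
Likewise we may assume $\|S-\E S\|_\infty\le n\omega$. Put $x=|S|/n$. We distinguish two cases, and the algorithm lists the candidates from both.

\medskip\noindent{\bf Case $|I|>\log^2p$.} Except with negligible probability, $n_+\in\{0,n\}$. Then \eqref{eq:total} gives $x\equiv ks/n+o(1/\log p)$ modulo $\ell$. Since $k/n\ge1/\log p$, the symbol $s$ is the one minimizing $\dist(x-ks/n,\ell\Z)$. This is the first candidate.

\medskip\noindent{\bf Case $|I|\le\log^2p$.} Here we must compute the terms of \eqref{eq:total} that involve $m$. Let $\vartheta'$ be the parameter for which $\nu_{\vartheta',0}$ has mean $S/n$. It is bounded, by {\sf Fact 3}. It is computable by {\sf Fact 5}, because the $e_j$ can be found by dynamic programming. We claim that $d=\vartheta-\vartheta'$ satisfies
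\begin{equation}\label{eq:osc}
\max_id_i-\min_id_i=O(\omega).
\end{equation}

Let $\bar f_i$ be the linear interpolation of $f_i$ between consecutive points of $\ell\Z$, and let $\beta=\E n_+/n$. By \eqref{eq:marg}, $\E S_i/n=\bar f_i(J+\beta\ell)+O(\omega)$. Also $x=J+\beta\ell+O(b\omega)$. Hence $S_i/n=\bar f_i(x)+O(\omega)$. The same holds for $\vartheta'$ in place of $\vartheta$, so
\begin{equation}\label{eq:match}
\bar f_i^{\,\vartheta}(x)-\bar f_i^{\,\vartheta'}(x)=O(\omega)\qquad\text{for all }i.
\end{equation}
Let $i$ and $i'$ attain the maximum and minimum of $d$. By monotonicity, $D(j):=\lambda_\vartheta(j)-\lambda_{\vartheta'}(j)$ lies in $[d_{i'},d_i]$. Consequently
\[
f_i^{\vartheta}(j)-f_i^{\vartheta'}(j)\ge c\,(d_i-D(j)),\qquad f_{i'}^{\vartheta'}(j)-f_{i'}^{\vartheta}(j)\ge c\,(D(j)-d_{i'}).
\]
Add these inequalities, interpolate at $x$, and use \eqref{eq:match}. This proves \eqref{eq:osc}.

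Thus $D$ is constant up to $O(\omega)$. Since $I/\ell=O(\omega)$, we obtain
\[
\lambda_\vartheta(j)=\lambda_{\vartheta'}(j)-\frac1\ell\int_J^{J+\ell}\lambda_{\vartheta'}(j')\,dj'+O(\omega).
\]
By \eqref{eq:total}, also $n_+/n=(x-J)/\ell+O(1/\ell)$. So, given $J$, we can compute the terms involving $m$ within $O(n\omega)=o(\ell)$. Since $nJ+\ell n_+\in\ell\Z$, this gives $ks$ modulo $\ell$ within $o(\ell)$, and suitability determines $s$. Finally, $x\in[J-\ell/3,J+4\ell/3]$ leaves at most two possibilities for $J$. They give the other two candidates.
\end{proof}

\subsection{The estimator}

We estimate the fields of the blocks by zero, at a cost of $O(p^{1-a})$. It remains to estimate $\theta_y$. Let $T_y$ and $\tau_y$ be the empirical and true means of $y$. Except with negligible probability, $\|T_y-\tau_y\|_\infty\le\omega$.

For each integer $k\in[n/\log p,n]$, choose a suitable $\ell$ and apply Lemma \ref{lem:block} to all blocks $(i,j,\ell)$. Enumerate the strings $w'\in\{0,1\}^N$ such that $2w'_i+w'_j$ is in the corresponding list for all $i<j$. This takes polynomial time by extending prefixes. Indeed, the consistent prefixes of any given length shatter no pair of coordinates, so there are at most $N+1$ of them \cite{Sau72}. Test each string against $\Gamma$.

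If no satisfying assignment is found, output $\logit T_y$, coordinatewise. If $w$ is found, let $u(y)=\rho q-\|y-\Enc(w)\|_1$, which is affine in $y$, and put $h_0=1+e^{B_0u}$. Output $\theta^0_*(T_y)$, where $\theta_*^0$ is the inverse moment map of $h_0$. The partition function of $h_0$ is a sum of two products, so {\sf Fact 5} applies.

If $\Gamma$ is unsatisfiable, then $y$ has a product law and the error is $O(p\omega)$. Assume from now on that $w$ exists. Summing out the blocks shows that $y$ follows the family \eqref{eq:family}, with parameter $\theta_y$ and a weight
\[
h_1=e^{B_0u_++\psi},\qquad|\psi|\le3M,\qquad\psi=0\text{ on }\{u\le0\}.
\]

\medskip\noindent{\bf The output is accurate if $w$ is found.} Let $F_0,F_1$ be the functions $F$ of the weights $h_0,h_1$. Since $|\log h_0-\log h_1|\le4M$, we have $|F_0-F_1|\le4M$. For means in $[\delta/2,1-\delta/2]^q$, the family of $h_0$ consists of mixtures of two product laws with bounded fields. Its covariance is therefore at least $cI$, and $\nabla F_0=-\theta^0_*$ is $C$-Lipschitz there.

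Let $g=\nabla F_0(\tau_y)-\nabla F_1(\tau_y)=\theta_y-\theta^0_*(\tau_y)$ and $v=\sqrt{M/q}\,{\rm sign}(g)$. Smoothness of $F_0$ and concavity of $F_1$ give
\[
\<g,v\>\le(F_0-F_1)(\tau_y+v)-(F_0-F_1)(\tau_y)+C\|v\|^2\le CM.
\]
So $\|g\|_1\le C\sqrt{Mq}$. The error is $O(\sqrt{Mp}+p\omega)=O(p/\log p)$.

\medskip\noindent{\bf Either $w$ is found or it is not needed.} Let $\nu$ be the product law with fields $\theta_y$. The variance of $u$ is at least $cq$ under each tilt of $\nu$ by $e^{su}$, $0\le s\le B_0$. Hence $\log\E_\nu e^{B_0u}\ge B_0\E_\nu u+2c_1q$ for some $c_1>0$. On $\{u<3M\}$ we have $h_1\le e^{CM}$, and $M=o(q)$. There are two cases.
\begin{enumerate}
\item If $B_0\E_\nu u\ge-c_1q$, then $\E_\nu h_1\ge e^{c_1q-3M}$. So $\prob_\theta(u<3M)$ is negligible.
\item Otherwise, Hoeffding's inequality gives $\nu(u>0)\le e^{-cq}$, and $\E_\nu h_1\ge1/2$. So $\prob_\theta(0<u<3M)$ is negligible. Moreover, the law of $y$ given $u\le0$ is within $e^{-cq}$ of $\nu$ in total variation.
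\end{enumerate}
In both cases, every sample has $\chi(y)\in\{0,1\}$, except with negligible probability.

Suppose that $\prob_\theta(u>0)\ge2/\log p$. Except with negligible probability, the number $k$ of samples with $\chi(y)=1$ is at least $n/\log p$. Given the $y$-parts of all samples, the blocks whose period is suitable for this $k$ are distributed as in Lemma \ref{lem:block}. By a union bound, all their lists contain the true symbols, and $w$ is found.

If instead $\prob_\theta(u>0)<2/\log p$, we are in the second case. Each coordinate of $\tau_y$ is then within $O(1/\log p)$ of its mean under $\nu$. So $\logit T_y$ has error $O(p/\log p)$, and either possible output is accurate. This completes the proof of Theorem \ref{thm:sharp}(a).\qed

\end{document}
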